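\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{define}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}

\title{End-to-End Competitive Network Coding on a Line of Relays in Adversarial Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two end nodes exchange packets over a line of $n$ relays, each of which can merge two opposite packets into one broadcast. A transmission costs $C$, and holding a packet for a slot costs one. The known online guarantee for this network compares each relay with its best response to whatever its neighbors sent it. We compare instead with the best offline schedule of the \textit{whole line}. We first show that running the ski-rental algorithm at every relay can cost more than $2.08$ times this optimum, a worse ratio than that of never coding. We then give a \textit{deterministic distributed online algorithm} whose \textit{overhead} is at most an absolute constant times the minimum overhead. The overhead is the part of the cost above the ideal in which every transmission is coded and no packet waits. The guarantee holds for every $n\geq 2$, every $C>1$, and every finite arrival pattern, with control messages charged as transmissions. It assumes reliable links, a common clock, and no limit on the number of transmissions per slot. The constant is large and is not optimized. The main step is a structure theorem: traffic that can be served with little overhead must be nearly balanced and must arrive at nearly an \textit{integer} number of packets per two slots.
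\end{abstract}

\section{Introduction}

When two flows cross a wireless relay in opposite directions, the relay can broadcast the XOR of one packet from each. Both neighbors decode by removing the packet they sent. On a long line of relays, this technique, known as \textit{reverse carpooling} \cite{effros}, can halve the number of transmissions. The saving requires opposite packets to be at the same relay in the same slot, so it has to be weighed against the delay of waiting for a partner.

Hsu \cite{hsu} initiated the study of this trade-off in adversarial traffic. That work gives a randomized algorithm of ski-rental type for one relay. When only one direction may wait, its competitive ratio tends to $\frac{e}{e-1}$ as the transmission cost grows. Because the ratio does not depend on the arrivals, \cite{hsu} proposes to run the algorithm at every relay of a line, and notes that optimal scheduling is not understood even for two relays.

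A guarantee for each relay is not a guarantee for the network. The arrivals at a relay are produced by its neighbors, so the benchmark of each relay already contains the mistakes of the others. An offline scheduler for the whole line can time the packets so that they meet partners at almost every hop. An online relay knows neither the future nor the recent arrivals at the far end. This paper asks whether distributed online relays can nevertheless compete with that scheduler.

The measure of success needs care. A transmission carries at most two packets, so forwarding everything at once without coding is already $2$-competitive for the total cost. We therefore subtract the cost that no schedule can avoid and call the rest the \textit{overhead}. An algorithm with a constant ratio for the overhead must come close to the full 50\% saving, with little delay, whenever some offline schedule does.

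\subsection{Contributions}

We consider two end-to-end flows, $n\geq 2$ relays with a common clock and a common transmission cost $C>1$, reliable links, and no limit on the number of transmissions per slot.

Our main result (Theorem~\ref{thm:main}) is a deterministic distributed online algorithm whose overhead is at most $\gamma$ times that of the optimal offline schedule of the whole line. The constant $\gamma$ does not depend on $n$, on $C$, or on the traffic, and there is no additive term. The algorithm pays $C$ for every hop of every control message. With one shared coin toss, it also yields a ratio for the total cost that is bounded away from $2$ uniformly in $n$ and $C$ (Corollary~\ref{cor:total}). To our knowledge, these are the first end-to-end competitive guarantees for this network beyond the trivial factor of two.

In contrast, running the algorithm of \cite{hsu} at every relay has a worst-case end-to-end ratio of at least $\frac32+\frac1{e-1}>2.08$ for the total cost, and an unbounded ratio for the overhead (Proposition~\ref{prop:local}).

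The proof of the main result rests on a description of the traffic that an offline schedule can serve cheaply (Theorem~\ref{thm:structure}). This description uses the indivisibility of packets in an essential way. Allowing fractional packets can reduce the overhead by a factor of $\Omega(n)$ (Remark~\ref{rem:gap}), so a primal-dual analysis against that relaxation cannot give our result.

\subsection{Related works}

The closest work is \cite{hsu}, whose cost model we use and which builds on the randomized ski-rental algorithm (see \cite{karlin}). For stochastic arrivals at one relay, the trade-off was studied in \cite{ciftcioglu,wait,mohapatra}. In particular, \cite{wait} proves that queue-length thresholds are optimal for one relay and evaluates them on lines by simulation. Pairing packets at one relay resembles online matching with delays \cite{emek}. There, however, a request is matched once and leaves, whereas here each match determines where the next ones can occur. Competitive packet forwarding on a line without coding is studied in \cite{boyar}.

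We borrow several tools. Our rule for when a relay transmits is the firing rule of a marked graph \cite{murata}. With one token per link it is scheduling by edge reversal \cite{barbosa}. Tracing a critical path backward in time is standard for such systems \cite{baccelli}. The idea of adding capacity in proportion to the accumulated backlog comes from the balanced capacity scaling of Rutten and Mukherjee \cite{rutten}, who treat one fluid queue. Our bounds on the arrivals have the leaky-bucket form of \cite{cruz}, but they are derived from the offline cost and are not assumed.

\section{System overview}

\subsection{Network model}

Relays $1,\dots,n$, with $n\geq 2$, lie on a line between two end nodes. Link $k$ joins relays $k$ and $k+1$. \textit{Rightward} packets enter at relay $1$ and leave when relay $n$ sends them. \textit{Leftward} packets enter at relay $n$ and leave when relay $1$ sends them. Time is slotted. Let $a_1(t)$ and $a_2(t)$ be the numbers of rightward and leftward packets that have entered by the beginning of slot $t$, including the arrivals of that slot. The \textit{arrival pattern} $\mathbf{A}=(a_1,a_2)$ is arbitrary, with finite totals $N_1$ and $N_2$. Slots are indexed by all integers, and nothing happens before slot $1$.

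In each slot a relay may make any number of transmissions. Each is heard by both neighbors and carries at most one packet of each direction. We call it \textit{coded}, \textit{uncoded}, or \textit{empty} if it carries two, one, or no packets. Its header gives one of a constant number of types and identifies the packets carried, so that the neighbors can decode. A packet sent in slot $t$ is available at the next relay in slot $t+1$.

An \textit{offline} schedule knows $\mathbf{A}$ and controls all relays. In a \textit{distributed online} algorithm, a relay knows only $n$, the cost $C$ defined below, its position, the slot number, its own arrivals so far, and the transmissions it has heard in earlier slots.

\subsection{Problem formulation}

Every transmission, including an empty one, costs $C>1$. Every packet left unsent at a relay at the end of a slot costs one. Let $J(\mathbf{A},\pi)$ be the total cost of schedule $\pi$ over all relays and slots, and let $OPT(\mathbf{A})$ be its minimum over all offline schedules.

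A schedule of finite cost sends each packet $n$ times. Hence
\begin{align}
J(\mathbf{A},\pi)=B(\mathbf{A})+\frac C2\,U+C\,U_0+H,\qquad B(\mathbf{A})=\frac{Cn(N_1+N_2)}{2}, \label{eq:cost}
\end{align}
where $U$ and $U_0$ count the uncoded and the empty transmissions and $H$ is the holding cost. We call $J(\mathbf{A},\pi)-B(\mathbf{A})$ the \textit{overhead} of $\pi$.

\begin{define}
An online algorithm $\pi$ is \textbf{$\boldsymbol\gamma$-competitive in overhead} if
\begin{align*}
J(\mathbf{A},\pi)-B(\mathbf{A})\leq\gamma\,\bigl(OPT(\mathbf{A})-B(\mathbf{A})\bigr)
\end{align*}
for all arrival patterns $\mathbf{A}$.
\end{define}

Forwarding every packet immediately without coding costs $2B(\mathbf{A})\leq 2\,OPT(\mathbf{A})$. The next proposition shows that per-relay ski-rental can do worse.

\begin{proposition}\label{prop:local}
Let every relay run the randomized algorithm of \cite[Section~IV]{hsu}, with no transmission constraint and with independent random choices. There is a sequence of instances $(n,C,\mathbf{A})$ along which $OPT(\mathbf{A})=(1+o(1))B(\mathbf{A})$, while the expected total cost of the algorithm is at least $\bigl(\frac32+\frac1{e-1}-o(1)\bigr)B(\mathbf{A})$.
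\end{proposition}
\begin{proof}
Two simultaneous bursts travel to the middle of the line, waiting in vain at every hop. See Appendix~\ref{app:local}.
\end{proof}

\section{Offline scheduling in adversarial traffic}

\subsection{Overview of our methodology}

We proceed in four steps.
\begin{enumerate}
\item We cut time into frames of $\Theta(Cn)$ slots and measure the overhead of an optimal schedule around each frame.
\item We show that the arrivals in each frame are close to a balanced stream of integer rate, with an error controlled by that overhead (Theorem~\ref{thm:structure}).
\item We propose Alg.~\ref{alg}, which keeps the same integer number of tokens on every link and uses them to time the coded transmissions.
\item We bound the overhead of Alg.~\ref{alg} by the errors in the second step (Theorem~\ref{thm:main}).
\end{enumerate}

Write $x^+=\max\{x,0\}$ and $\TV(x)=\sum_t|x(t)-x(t-1)|$. Write $s\equiv t$ if $t-s$ is even. Let $d=\lfloor n/2\rfloor$ and $m=\lceil n/2\rceil$. Let $\delta=n+1-2m$, which is $1$ for even $n$ and $0$ for odd $n$. For a sufficiently large absolute integer $\kappa$, set
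\begin{align*}
T=3\kappa\lceil C\rceil d,\qquad M=256\,T .
\end{align*}
Then $\kappa Cn\leq T\leq3\kappa Cn$, and $4d$ divides $M$. \textit{The constants hidden by $O(\cdot)$ are absolute and do not depend on $\kappa$.} For each integer $f$, frame $f$ is $\cF_f=\{(f-1)M+1,\dots,fM\}$. Define
\begin{align}
\lambda_f=\frac{2}{M^2}\sum_{t\in\cF_{f-3}}\bigl(a_1(t+M)-a_1(t)\bigr). \label{eq:lambda}
\end{align}
This is an average number of rightward arrivals per two slots. Relay $1$ knows it at the end of frame $f-2$. Summing over $f$ gives $M\sum_f\lambda_f=2N_1$.

\subsection{Structure of the traffic}

Fix $\mathbf{A}$ and an optimal offline schedule. Let $R_k(t)$ and $L_k(t)$ be the numbers of rightward and leftward packets that it has sent from relay $k$ by the end of slot $t$. Set
\begin{align*}
h_1(t)=a_1(t)-R_n(t+n-1),\qquad h_2(t)=a_2(t)-L_1(t+n-1).
\end{align*}
By telescoping, $h_1(t)$ is the sum over $k$ of the rightward packets held at relay $k$ in slot $t+k-1$. The quantity $h_2(t)$ is its mirror image.

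Let $U_f$ and $H_f$ be the number of uncoded transmissions and the holding cost of this schedule in frames $f-5,\dots,f+1$. Define
\begin{align*}
\Delta_f=\frac{U_f}{n}+\frac{H_f}{M},\qquad P=M\sum_f\Delta_f .
\end{align*}
Each frame is counted seven times and $M/n=O(\kappa C)$. Thus Eq.~(\ref{eq:cost}) gives
\begin{align}
P=O(\kappa)\,\bigl(OPT(\mathbf{A})-B(\mathbf{A})\bigr). \label{eq:P}
\end{align}

In the next three lemmas we fix $f$, write $\Delta=\Delta_f$, and call frames $f-4,\dots,f$ the \textit{core}. Every slot used lies within $3n\leq M$ of the core, and hence in frames $f-5,\dots,f+1$. In particular, each sum of $h_1$ or $h_2$ over distinct slots below is at most $H_f\leq M\Delta$.

We shift the clock of relay $k$ by setting
\begin{align*}
X_k(t)=R_k(t+k-1),\qquad Y_k(t)=L_k(t+k-1),\qquad y_k(t)=X_k(t)-Y_k(t).
\end{align*}
Since a packet must be received before it is sent,
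\begin{align}
&a_1(t)\geq X_1(t)\geq\dots\geq X_n(t)=a_1(t)-h_1(t), \label{eq:X}\\
&Y_k(t+2)\leq Y_{k+1}(t), \label{eq:Y1}\\
&0\leq a_2(t')-Y_k(t)\leq h_2(t'),\quad\text{where } t'=t+2k-n-1. \label{eq:Y2}
\end{align}
By averaging, there are even slots $t_0\in\cF_{f-4}$ and $t_1\in\cF_f$ with $h_1(t_0),h_1(t_1)\leq2\Delta$. Put
\begin{align*}
\Lambda=\frac{t_1-t_0}{2}\geq M,\qquad \mu=\frac{a_1(t_1)-a_1(t_0)}{\Lambda}.
\end{align*}
The first lemma says that the net flow through a relay is nearly an affine function of its position.

\begin{lemma}\label{lem:affine}
There are a real $\chi$ and numbers $\rho_k\geq0$ with $\sum_k\rho_k\leq4n\Delta$ such that
\begin{align*}
|R_k(t)-L_k(t)-(\chi-\mu k)|\leq\rho_k
\end{align*}
for all $k$ and all $t$ in frames $f-5,\dots,f+1$.
\end{lemma}
\begin{proof}
This is Little's law applied to each link. Let $u_k$ be the number of uncoded transmissions of relay $k$ in these frames. The total variation of $R_k-L_k$ over them is at most $u_k$. For $k<n$,
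\begin{align*}
y_k(t+2)-y_{k+1}(t)=[X_k(t+2)-X_k(t)]+[X_k(t)-X_{k+1}(t)]+[Y_{k+1}(t)-Y_k(t+2)].
\end{align*}
The last two brackets count rightward packets held at relay $k+1$ and leftward packets held at relay $k$. Their sum over all $k$ and $t$ is at most $H_f$.

Sum the identity over $t=t_0,t_0+2,\dots,t_1-2$, and let $\bar y_k$ be the mean of $y_k$ over these slots. The left side is within $u_k$ of $\Lambda(\bar y_k-\bar y_{k+1})$. By Eq.~(\ref{eq:X}), the first bracket sums to within $2\Delta$ of $\Lambda\mu$. Therefore
\begin{align*}
\sum_{k<n}|\bar y_k-\bar y_{k+1}-\mu|\leq\frac{U_f+H_f+2n\Delta}{\Lambda}\leq3\Delta .
\end{align*}
Take $\chi=\bar y_1+\mu$ and $\rho_k=u_k+3\Delta$.
\end{proof}

The second lemma shows that $\mu$ also governs the arrivals over short intervals.

\begin{lemma}\label{lem:trip}
For $k\geq m$ and slots $s\leq t$ in the core with $s\equiv t$,
\begin{align}
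X_k(t)-a_1(s)\leq\mu\,\frac{t-s}{2}+O(\Delta)\Bigl(1+\frac{t-s}{n}\Bigr). \label{eq:cap}
\end{align}
Moreover, for every integer $p$ with $0\leq p\leq d$,
\begin{align}
\sum_{t\in\mathrm{core}}|a_1(t+2p)-a_1(t)-\mu p|=O(M\Delta). \label{eq:smooth}
\end{align}
\end{lemma}
\begin{proof}
For $1\leq j\leq m$ and $0\leq p\leq d$,
\begin{align*}
X_j(t+2p)-X_{j+p}(t)=[y_j(t+2p)-y_{j+p}(t)]-[Y_{j+p}(t)-Y_j(t+2p)].
\end{align*}
The first bracket is within $\rho_j+\rho_{j+p}$ of $\mu p$, and the mean of $\rho_j+\rho_{j+p}$ over $j$ is at most $16\Delta$. By Eqs.~(\ref{eq:Y1}) and~(\ref{eq:Y2}), the second bracket lies between $0$ and $h_2(t+2j+2p-n-1)$.

Let $\bar X=\frac1m\sum_{j\leq m}X_j$. Averaging over $j$ and using $X_{j+p}\leq X_j$ gives $\bar X(t+2p)\leq\bar X(t)+\mu p+16\Delta$. We can pass from $s$ to $t$ in at most $1+\frac{t-s}{2d}$ such steps. Since $X_k\leq\bar X\leq a_1$ for $k\geq m$, Eq.~(\ref{eq:cap}) follows.

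Next, fix one $j$ with $\rho_j+\rho_{j+p}\leq16\Delta$. By Eq.~(\ref{eq:X}), the summand in Eq.~(\ref{eq:smooth}) is at most $16\Delta+h_1(t)+h_1(t+2p)+h_2(t+2j+2p-n-1)$. Summing over $t$ completes the proof.
\end{proof}

The third lemma is the key step. It replaces $\mu$ by a nearby integer, which may be \textit{smaller} than $\mu$, with an error that does not grow with $t-s$.

\begin{lemma}\label{lem:integer}
Let $\omega$ be an integer and $\theta=\mu-\omega$. Suppose that $(1-|\theta|)n>128\Delta$. Then for slots $s\leq t$ in the core with $s\equiv t$,
\begin{align*}
a_1(t)-a_1(s)\leq\omega\,\frac{t-s}{2}+h_1(t)+O\Bigl(|\theta|n+\frac{\Delta}{1-|\theta|}\Bigr).
\end{align*}
\end{lemma}
\begin{proof}
We subtract a stream of rate $\omega$ from the schedule and treat the running maxima of the remainder as flows of surplus packets. Two surplus packets can be paired at only one relay, and Lemma~\ref{lem:affine} leaves each too few possible partners. See Appendix~\ref{app:integer}.
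\end{proof}

Reversing the line preserves the conclusion of Lemma~\ref{lem:affine} with the same $\mu$. The proofs of Lemmas~\ref{lem:trip} and~\ref{lem:integer} use no other property of $\mu$. Hence both lemmas also hold in mirrored form for $a_2$ and $h_2$.

\begin{theorem}\label{thm:structure}
If $\kappa$ is large enough, then for every frame $f$ there are an integer $\omega$, an integer $v$ with $0\leq v=O(\Delta_f/n)$, and a real $\sigma_f$ with the following properties.
\begin{enumerate}
\item[(a)] $|\lambda_f-\omega|+|\lambda_{f-1}-\omega|=O(\Delta_f/n)$.
\item[(b)] For $i=1,2$ and all $s\leq t$ in $\cF_{f-1}\cup\cF_f$ with $s\equiv t$,
\begin{align*}
a_i(t)-a_i(s)\leq(\omega+v)\frac{t-s}{2}+h_i(t)+O(\Delta_f).
\end{align*}
\item[(c)] $\sum_{t\in\cF_{f-1}\cup\cF_f}|a_1(t)-a_2(t-\delta)-\sigma_f|=O(M\Delta_f)$.
\end{enumerate}
\end{theorem}
\begin{proof}
We first show that $\mu$ is close to an integer. Let $\theta=\mu-\lfloor\mu\rfloor$, and suppose that $\min\{\theta,1-\theta\}\,n>128\Delta$. Then $\theta>0$ and $\Delta\leq\Delta/(1-\theta)\leq2\theta n$. Lemma~\ref{lem:integer}, applied to $\lfloor\mu\rfloor$ and the slots $t_0,t_1$, gives $\theta\Lambda=O(\theta n)$. This contradicts $\Lambda\geq\kappa n$ when $\kappa$ is large. Hence an integer $\omega$ nearest to $\mu$ satisfies
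\begin{align}
|\mu-\omega|\leq128\Delta/n. \label{eq:near}
\end{align}

For (a), split $a_1(t+M)-a_1(t)$ in Eq.~(\ref{eq:lambda}) into $\frac{M}{2d}$ increments of length $2d$. By Eq.~(\ref{eq:smooth}) with $p=d$, both $\lambda_f$ and $\lambda_{f-1}$ are within $\frac{2}{M^2}\cdot\frac{M}{2d}\cdot O(M\Delta)=O(\Delta/n)$ of $\mu$. Now use Eq.~(\ref{eq:near}).

For (b), suppose first that $256\Delta<n$. Then Lemma~\ref{lem:integer} applies to $\omega$, and Eq.~(\ref{eq:near}) makes its error $O(\Delta)$. We take $v=0$. Otherwise, Eq.~(\ref{eq:cap}) with $k=n$ and Eq.~(\ref{eq:near}) give the claim with a real $v=O(\Delta/n)$. Rounding $v$ up preserves this bound because $\Delta/n\geq1/256$.

For (c), choose $j\leq m$ with $\rho_j\leq8\Delta$ and let $p=m-j\leq d$. Applying Eqs.~(\ref{eq:X}) and~(\ref{eq:Y2}) to $y_j(t+2p)$ yields
\begin{align*}
|a_1(t+2p)-a_2(t-\delta)-(\chi-\mu j)|\leq8\Delta+h_1(t+2p)+h_2(t-\delta).
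\end{align*}
Together with Eq.~(\ref{eq:smooth}), this proves (c) with $\sigma_f=\chi-\mu m$.
\end{proof}

\begin{remark}\label{rem:gap}
Let one packet arrive at each end in every fourth slot, for a long time. Then $\lambda_f=1/2$ in all but a few of these frames. By Theorem~\ref{thm:structure}(a) and Eq.~(\ref{eq:P}), the optimal overhead is $\Omega(n)$ per slot. If packets could be split, each end could release a quarter of a packet per slot, with a long-run overhead of $O(1)$ per slot. Thus the fractional relaxation has a gap of $\Omega(n)$ in overhead. The single-relay program of \cite{hsu}, in contrast, has no gap.
\end{remark}

\section{Online scheduling in adversarial traffic}

\subsection{Ideas underlying the algorithm}

Assign to link $k$ the rightward packets at relay $k+1$ and the leftward packets at relay $k$. A coded transmission takes one packet from each adjacent link and gives one to each. It therefore leaves the number of packets on every link unchanged. We represent these conserved places by \textit{tokens}. With $w$ tokens on every link, the line can carry $w$ packets per two slots in each direction, with every transmission coded.

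An unused token on every link causes up to about $n$ units of holding per slot. Changing $w$ by one costs about $Cn^2$. Theorem~\ref{thm:structure} suggests setting $w$ to the rounded recent rate. Because this estimate reacts slowly, we add temporary tokens when the arrivals outrun it. Finally, packets that find no partner must leave, so each end slowly releases its backlog without coding.

\subsection{Token algorithm}

\textit{Tokens.} In slot $t$ every link has $w(t)$ tokens, each located at one of its two ends. A token at the right end holds one rightward packet or nothing. A token at the left end holds one leftward packet or nothing. New packets join an \textit{entry queue} at relay $1$ or relay $n$.

The \textit{left supply} of relay $k$ consists of the tokens of link $k-1$ located at $k$. For $k=1$ it is the entry queue. The \textit{right supply} is defined symmetrically. A \textit{firing} is one transmission that uses one item of each supply. At an inner relay, it exchanges the contents of the two tokens and moves each token to the other end of its own link. At relay $1$ or $n$, it delivers the content of the token to the end node, loads the token with a packet from the entry queue, and moves it across its link.

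\textit{Express packets.} An express packet uses no tokens and is forwarded without coding or waiting. Let $Q_1(t)$ and $Q_2(t)$ be the lengths of the entry queues at relays $1$ and $n$ at the end of slot $t$. By slot $t$, the number of packets that entry queue $i$ has released as express packets is
\begin{align}
\beta_i(t)=\Bigl\lfloor\frac1T\sum_{\tau<t}Q_i(\tau)\Bigr\rfloor . \label{eq:beta}
\end{align}
This is feasible because $\beta_i(t)-\beta_i(t-1)\leq Q_i(t-1)$.

\textit{The number of tokens.} Let $b_f$ be $\lambda_f$ rounded to the nearest integer, with ties rounded up. For $t\in\cF_f$ and $i=1,2$, define recursively
\begin{align}
w(t)&=b_f+\sum_{i=1}^2\bigl(g_i(t-n)-g_i(t-n-2M)\bigr), \label{eq:w}\\
V_i(t)&=\max_{s\in\cF_{f-1}\cup\cF_f,\ s\leq t,\ s\equiv t}\Bigl(a_i(t)-a_i(s)-\frac12\sum_{\tau=s+1}^{t}w(\tau)\Bigr), \label{eq:V}\\
g_i(t)&=\Bigl\lfloor\frac1{nM}\sum_{\tau\leq t}V_i(\tau)\Bigr\rfloor . \label{eq:g}
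\end{align}
All three are zero for $t\leq0$. The \textit{virtual backlog} $V_i(t)\geq0$ measures how far the recent arrivals have outrun the tokens. We call each unit increase of $g_i$ an \textit{alarm}. After a lag of $n$ slots, an alarm adds one token per link for $2M$ slots.

\begin{algorithm}[t]
\small
\tcc{Initially there are no tokens. In each slot $t$:}
Entry queue $i$ releases $\beta_i(t)-\beta_i(t-1)$ express packets and admits the new arrivals\;
If $w(t)>w(t-1)$, each link creates $w(t)-w(t-1)$ empty tokens at its right end\;
If $w(t)<w(t-1)$, each link deletes $w(t-1)-w(t)$ tokens, those at its right end first, and their packets become express\;
Each relay fires until its left supply or its right supply is exhausted\;
Each relay sends all its express packets and forwards all control messages it has just received\;
Relays $1$ and $n$ send one control message along the line for each new alarm\;
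If $t$ is the first slot of frame $f-1$, relay $1$ sends $|b_f-b_{f-1}|$ control messages, each giving the sign of $b_f-b_{f-1}$\;
\caption{Distributed online scheduling algorithm for the line.}
\label{alg}
\end{algorithm}

Alg.~\ref{alg} collects these rules. A token moved in slot $t$ can be used again from slot $t+1$. Each hop of a control message is an empty transmission. A message crosses the line in fewer than $n$ slots, and a relay can tell from its position when the message was issued. Hence every relay knows $w(t)$ in slot $t$. The two ends of a link hear each other's firings, so both know where its tokens are. Thus Alg.~\ref{alg} is a distributed online algorithm.

\subsection{Analysis of Alg.~\ref{alg}}

Let $F_k(t)$ be the number of firings of relay $k$ through slot $t$, so that
\begin{align}
Q_1(t)=a_1(t)-\beta_1(t)-F_1(t),\qquad Q_2(t)=a_2(t)-\beta_2(t)-F_n(t). \label{eq:Q}
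\end{align}
Let $I(t)$ be the number of tokens that do not move in slot $t$, and set
\begin{align*}
\cQ=\sum_t\bigl(Q_1(t)+Q_2(t)\bigr),\qquad\cI=\sum_tI(t).
\end{align*}
Both sums are finite. Indeed, after the last arrival $b_f$, $V_i$, and $w$ eventually vanish, and a non-empty entry queue loses a packet at least once every $T$ slots. In particular, all packets are delivered.

The first lemma shows that $w$ is neither too small, nor too variable, nor too large.

\begin{lemma}\label{lem:w}
We have $\sum_t(V_1(t)+V_2(t))=O(P)$ and $\sum_tw(t)\leq2N_1+O(P/n)$. Moreover, $\TV(w)$ and the number of control messages are both $O(P/(nM))$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:w}.
\end{proof}

\begin{lemma}\label{lem:idle}
We have $\cI=O(P+\cQ/\kappa)$.
\end{lemma}
\begin{proof}
At most $\cQ/T+n\TV(w)$ packets ever become express. Every other rightward packet takes part in a firing of each relay. Hence $F_k(\infty)\geq N_1-\cQ/T-n\TV(w)$ for all $k$. By Lemma~\ref{lem:w},
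\begin{align*}
\cI=\sum_{k=1}^{n-1}\Bigl(\sum_tw(t)-F_k(\infty)-F_{k+1}(\infty)\Bigr)\leq O(P)+\frac{2n\cQ}{T}+2n^2\TV(w)=O(P+\cQ/\kappa).
\end{align*}
\end{proof}

It remains to bound the entry queues. We treat their difference and their minimum separately. Both bounds use a relation between the firing counts of adjacent relays.

Let $\alpha_k(t)$ be the number of tokens created minus the number deleted at the left end of link $k$ through slot $t$. Define the \textit{height} of relay $k$ by
\begin{align*}
\phi_k(t)=F_k(t)+c_k(t)-\frac12\sum_{\tau\leq t}w(\tau),\qquad\text{where } c_k(t)=\sum_{j<k}\Bigl(\alpha_j(t)-\frac{w(t)}2\Bigr).
\end{align*}
Note that $c_1=0$ and $|c_k(t)-c_k(t-1)|\leq\zeta(t)$, where $\zeta(t)=n|w(t)-w(t-1)|$.

\begin{lemma}\label{lem:height}
For adjacent relays $j$ and $k$, the number of tokens of their link that stay at relay $k$ in slot $t$ equals
\begin{align}
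\phi_j(t-1)+c_j(t)-c_j(t-1)-\phi_k(t). \label{eq:height}
\end{align}
Consequently, $|\phi_k(t)-\phi_1(t)|\leq I(t)$ for odd $k$, and
\begin{align}
|\phi_n(t-\delta)+c_n(t)-c_n(t-\delta)-\phi_1(t)|\leq I(t). \label{eq:ends}
\end{align}
\end{lemma}
\begin{proof}
The numbers of tokens that stay at the left and right ends of link $k$ are
\begin{align*}
\alpha_k(t)+F_{k+1}(t-1)-F_k(t)\quad\text{and}\quad w(t)-\alpha_k(t)+F_k(t-1)-F_{k+1}(t).
\end{align*}
Substituting the definition of $\phi$ gives Eq.~(\ref{eq:height}). Now label each odd relay $k$ with $\phi_k(t)$, and each even relay $j$ with $\phi_j(t-1)+c_j(t)-c_j(t-1)$. Adjacent labels differ by at most the number of unmoved tokens on their link. Hence any two labels differ by at most $I(t)$.
\end{proof}

\begin{lemma}\label{lem:diff}
We have $\sum_t|Q_1(t)-Q_2(t-\delta)|=O(P+\cI)$.
\end{lemma}
\begin{proof}
The release rule makes $\beta_1-\beta_2$ track the slowly varying imbalance of Theorem~\ref{thm:structure}(c). See Appendix~\ref{app:diff}.
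\end{proof}

\begin{lemma}\label{lem:min}
We have $\sum_t\min\{Q_1(t),Q_2(t-\delta)\}\leq\cQ/16+O(P+\cI)$.
\end{lemma}
\begin{proof}
We follow exhausted supplies backward in time. Either we reach an empty entry queue, or the line has recently run at nearly its full rate. See Appendix~\ref{app:min}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There are absolute constants $\kappa$ and $\gamma$ such that, for every $n\geq2$ and every $C>1$, Alg.~\ref{alg} is $\gamma$-competitive in overhead.
\end{theorem}
\begin{proof}
Since $x+y=2\min\{x,y\}+|x-y|$, Lemmas~\ref{lem:idle}, \ref{lem:diff}, and~\ref{lem:min} give
\begin{align*}
\cQ\leq\frac{\cQ}{8}+O(P)+O\Bigl(\frac{\cQ}{\kappa}\Bigr).
\end{align*}
Fix $\kappa$ so large that Theorem~\ref{thm:structure} holds and the last term is at most $\cQ/2$. As $\cQ$ is finite, we obtain $\cQ=O(P)$ and then $\cI=O(P)$. A held packet is in an entry queue or in an unmoved token. Thus the holding cost is at most $\cQ+\cI=O(P)$.

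Next, we count the transmissions that are not coded. Regard each new token as holding a blank packet. A blank travels in one direction like a real packet, so it takes part in at most $n$ firings. A firing with no blank is coded. There are at most $n\TV(w)$ blanks, at most $\cQ/T+n\TV(w)$ express packets, and $O(P/(nM))$ control messages. Each accounts for at most $n$ transmissions. These transmissions therefore cost
\begin{align*}
Cn\cdot O\Bigl(\frac{\cQ}{T}+\frac PM\Bigr)=O(P).
\end{align*}
By Eq.~(\ref{eq:cost}) the overhead of Alg.~\ref{alg} is $O(P)$, and Eq.~(\ref{eq:P}) completes the proof.
\end{proof}

In particular, if $OPT(\mathbf{A})\leq(1+\epsilon)B(\mathbf{A})$, then Alg.~\ref{alg} costs at most $(1+\gamma\epsilon)B(\mathbf{A})$. We also obtain a bound on the total cost for all traffic.

\begin{corollary}\label{cor:total}
If the relays share one biased coin toss before slot $1$, then there is a distributed online algorithm with expected total cost at most $(2-1/\gamma)\,OPT(\mathbf{A})$ for all $n\geq2$, $C>1$, and $\mathbf{A}$.
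\end{corollary}
\begin{proof}
Run Alg.~\ref{alg} with probability $1/\gamma$. Otherwise forward every packet immediately. The expected cost is at most
\begin{align*}
\frac{B+\gamma(OPT-B)}{\gamma}+\Bigl(1-\frac1\gamma\Bigr)2B=OPT+\Bigl(1-\frac1\gamma\Bigr)B\leq\Bigl(2-\frac1\gamma\Bigr)OPT .
\end{align*}
\end{proof}

\section{Concluding remarks}

We showed that a line of coding relays with unconstrained transmissions can be scheduled online and distributedly with an overhead within a constant factor of the offline optimum. The factor does not depend on the length of the line, the transmission cost, or the traffic. Per-relay ski-rental does not have this property. In our algorithm, the two end relays decide how long to wait, and the inner relays follow the tokens.

Our constant is large, and we have not evaluated the algorithm numerically. The best ratios for the overhead and for the total cost remain open. The proof does not cover a limit on the number of transmissions per slot, relays with different transmission costs, or flows that enter and leave at inner relays.

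\appendices

\section{Proof of Proposition~\ref{prop:local}}\label{app:local}

We use one property of the algorithm of \cite{hsu}, which follows from its update and rounding rules. Let $C$ be an integer, and consider a relay that has received packets from only one side. Given its arrivals, a packet that arrives in slot $s$ contributes
\begin{align*}
p_j=\frac{(1+1/C)^{j-1}}{C\bigl((1+1/C)^C-1\bigr)},\qquad j=1,\dots,C,
\end{align*}
to the expected number of transmissions in slot $s+j-1$. The $p_j$ form a probability distribution. Its mean $\nu$ satisfies $\nu/C\to\frac1{e-1}\int_0^1xe^x\,dx=\frac1{e-1}$ as $C\to\infty$.

Let $n$ be even, $C=n^3$, and $N=n^2$. Let $N$ packets arrive at each end in slot $1$, so that $B=CnN$. An offline schedule can release one packet per slot from each end and never hold it again. Each relay then makes at most $N+n$ transmissions, and the holding cost is at most $N^2$. Hence $OPT=(1+o(1))B$ as $n\to\infty$.

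Run the online algorithm on the rightward burst alone. Let $S_k$ be a sum of $k$ independent samples from $(p_j)$. By linearity and the independence of the relays, the expected number of packets sent by relay $k$ through slot $t$ is $N\Pr(S_k\leq t)$. Fix $0<\epsilon<1/2$, and set
\begin{align*}
t^*=\lfloor(1-\epsilon)\nu n/2\rfloor,\qquad k^*=\lfloor(1-2\epsilon)n/2\rfloor .
\end{align*}
Hoeffding's inequality gives $\Pr(|S_k-k\nu|\geq x)\leq2\exp(-2x^2/(kC^2))$. Thus $\Pr(S_{n/2}\leq t^*)$ and $\Pr(S_{k^*}>t^*)$ are exponentially small in $n$. By Markov's inequality, with probability $1-o(1)$, relay $k^*$ has sent all $N$ packets by slot $t^*$ and relay $n/2$ has sent none.

The mirrored statement holds for the leftward burst. When both hold, the bursts do not interact through slot $t^*$. Each of the $2N$ packets has then been sent uncoded at least $k^*$ times and held for at least $t^*-n/2$ slots. By Eq.~(\ref{eq:cost}), the expected overhead is at least
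\begin{align*}
(1-o(1))\,2N\Bigl(\frac C2k^*+t^*-\frac n2\Bigr)=\Bigl(\frac{1-2\epsilon}{2}+\frac{1-\epsilon}{e-1}-o(1)\Bigr)B .
\end{align*}
Since $\epsilon$ is arbitrary, the proposition follows.

\section{Proof of Lemma~\ref{lem:integer}}\label{app:integer}

\textit{Subtracting the integer stream.} Let $\ell^*=(t-s)/2$. For $m\leq k\leq n$ and $0\leq\ell\leq\ell^*$, define the integers
\begin{align*}
\xi_k(\ell)=X_k(s+2\ell)-a_1(s)-\omega\ell,\qquad\eta_k(\ell)=Y_k(s+2\ell)-a_1(s)-\omega(\ell+k).
\end{align*}
By Eqs.~(\ref{eq:X}) and~(\ref{eq:Y1}),
\begin{align}
\xi_{k+1}(\ell)\leq\xi_k(\ell),\qquad\eta_k(\ell+1)\leq\eta_{k+1}(\ell). \label{eq:order}
\end{align}
The difference $\xi_k(\ell)-\eta_k(\ell)=y_k(s+2\ell)+\omega k$ stays within $\rho_k$ of $\chi-\theta k$. Its total variation is at most $u_k$, as defined in the proof of Lemma~\ref{lem:affine}.

We must bound the integer
\begin{align*}
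x=\xi_n(\ell^*)=a_1(t)-a_1(s)-\omega\ell^*-h_1(t).
\end{align*}
By Eq.~(\ref{eq:cap}), there is $x_0=|\theta|n+O(\Delta)$ such that $\xi_k(\ell)\leq x_0$ for all $k\geq m$ and $\ell\leq\min\{n,\ell^*\}$. If $x\leq x_0$ we are done, so assume $x>x_0$.

\textit{Running maxima.} Let $\hat\xi_k(\ell)$ and $\hat\eta_k(\ell)$ be the maxima of $\xi_k$ and $\eta_k$ over $\{0,\dots,\ell\}$, and let $z_k=\hat\xi_k-\hat\eta_k$. Each value of $z_k$ lies between the least and greatest values of $\xi_k-\eta_k$. Hence
\begin{align}
|z_k(\ell)-(\chi-\theta k)|\leq\rho_k. \label{eq:z}
\end{align}
The total variation of $z_k$ is also at most $u_k$. To see this, drop the index $k$ and let $D=(\hat\xi-\xi)-(\hat\eta-\eta)$. Put $p=\hat\xi(\ell-1)-\xi(\ell)$ and $q=\hat\eta(\ell-1)-\eta(\ell)$. Then $D(\ell)=p^+-q^+$ and $z(\ell)-z(\ell-1)=(-p)^+-(-q)^+$. Therefore
\begin{align*}
|D(\ell)|+|z(\ell)-z(\ell-1)|=|p-q|\leq|D(\ell-1)|+|(\xi-\eta)(\ell)-(\xi-\eta)(\ell-1)|.
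\end{align*}
Summing over $\ell$ and using $D(0)=0$ proves the claim.

\textit{Pairing.} Let $r$ be an integer with $x_0<r\leq x$. Let $\ell_k$ be the first $\ell$ with $\xi_k(\ell)\geq r$. By Eq.~(\ref{eq:order}) and the choice of $x_0$, it exists and
\begin{align*}
n<\ell_m\leq\ell_{m+1}\leq\dots\leq\ell_n .
\end{align*}
Set $r_k=r-z_k(\ell_k-1)$. Since $r>\hat\xi_k(\ell_k-1)$, we have $r_k>\hat\eta_k(\ell_k-1)$. Say that $r$ is \textit{paired at $k$} if $r_k\leq\hat\eta_k(\ell_k)$.

For a given $k$ and $\ell$, at most $(z_k(\ell)-z_k(\ell-1))^+$ integers $r$ have $\ell_k=\ell$ and are unpaired at $k$. Thus there are at most $\sum_ku_k\leq n\Delta$ unpaired combinations $(r,k)$. There are at least $x-x_0$ choices of $r$. We fix one that is unpaired at exactly $g$ relays, where
\begin{align}
g\,(x-x_0)\leq n\Delta. \label{eq:unpaired}
\end{align}

\textit{The partners are distinct.} Suppose that $r$ is paired at $k$, and let $k'>k$. The maximum $\hat\eta_k$ increases at step $\ell_k$, so $\eta_k(\ell_k)\geq r_k$. By Eq.~(\ref{eq:order}), $\eta_{k'}(\ell_k-(k'-k))\geq r_k$. Since $0\leq\ell_k-(k'-k)\leq\ell_{k'}-1$, we obtain
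\begin{align*}
r_k\leq\hat\eta_{k'}(\ell_{k'}-1)<r_{k'} .
\end{align*}
Hence the integers $z_k(\ell_k-1)=r-r_k$ are distinct over the relays at which $r$ is paired.

\textit{Counting.} The distances from any $j$ distinct integers to a real number sum to at least $\lfloor j^2/4\rfloor$. This follows by pairing the smallest with the largest, the second smallest with the second largest, and so on. Equality holds for consecutive integers and their midpoint. There are $n'=d+1$ relays $m,\dots,n$. Measuring distances to $\chi-\theta(m+n)/2$ and using Eq.~(\ref{eq:z}),
\begin{align*}
\Bigl\lfloor\frac{n'^2}{4}\Bigr\rfloor-\frac{gn}{2}\leq\Bigl\lfloor\frac{(n'-g)^2}{4}\Bigr\rfloor\leq|\theta|\Bigl\lfloor\frac{n'^2}{4}\Bigr\rfloor+4n\Delta .
\end{align*}
The first inequality holds because $\lfloor j^2/4\rfloor-\lfloor(j-1)^2/4\rfloor=\lfloor j/2\rfloor$. For $n\geq2$ we have $\lfloor n'^2/4\rfloor\geq n^2/16$. The hypothesis gives $4n\Delta<(1-|\theta|)n^2/32$. Therefore $g>(1-|\theta|)n/16$. By Eq.~(\ref{eq:unpaired}), $x\leq x_0+16\Delta/(1-|\theta|)$, which proves the lemma.

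\section{Proof of Lemma~\ref{lem:w}}\label{app:w}

Fix $f$ and $i$, and take $\omega$ from Theorem~\ref{thm:structure}. Since $\omega$ is an integer, $|b_f-\lambda_f|\leq|\omega-\lambda_f|$, and likewise for $f-1$. Part (a) then gives
\begin{align}
|b_f-\lambda_f|+|b_f-\omega|+|b_{f-1}-\omega|=O(\Delta_f/n). \label{eq:b}
\end{align}
Let $b(t)$ denote $b_{f-1}$ on $\cF_{f-1}$ and $b_f$ on $\cF_f$. Increase the integer $v$ of Theorem~\ref{thm:structure} by $|b_f-\omega|+|b_{f-1}-\omega|$. It remains $O(\Delta_f/n)$.

For $t\in\cF_{f-1}\cup\cF_f$, let $V(t)$ be the right side of Eq.~(\ref{eq:V}) for this fixed $f$. Then $V\leq V_i$ on $\cF_{f-1}$ and $V=V_i$ on $\cF_f$. Let $V^*(t)$ be the same expression with $w(\tau)$ replaced by $b(\tau)+v$. Part (b) gives $V^*(t)\leq h_i(t)+O(\Delta_f)$, so $\sum_tV^*(t)=O(M\Delta_f)$.

Both $V$ and $V^*$ vanish in the first two slots of $\cF_{f-1}$. Afterward,
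\begin{align*}
V(t)=\Bigl(V(t-2)+a_i(t)-a_i(t-2)-\frac{w(t-1)+w(t)}{2}\Bigr)^+,
\end{align*}
and $V^*$ satisfies the same recursion with $b+v$ in place of $w$. Let $G=(V-V^*)^+$ and $x=w-b\geq0$. Then
\begin{align}
G(t)\leq\Bigl(G(t-2)+v-\frac{x(t-1)+x(t)}{2}\Bigr)^+. \label{eq:G}
\end{align}

We claim that $\sum_tG(t)=O(vnM)$. If $v=0$, then $G=0$. Otherwise, let $t^*$ be the first slot at which the running sum of $G$ reaches $2vnM$. If there is no such slot, the claim holds. Since $G\leq V_i$, at least $2v$ alarms are raised between the start of $\cF_{f-1}$ and $t^*$. By Eq.~(\ref{eq:w}), $x(t)\geq2v$ from slot $t^*+n$ to the end of $\cF_f$.

By Eq.~(\ref{eq:G}), $G$ grows by at most $v$ every two slots. The running sum through slot $t$ is therefore at least $G(t)^2/(2v)$. Hence $G(t)\leq2v\sqrt{nM}$ for $t<t^*$, and $G(t)\leq G_0=3v\sqrt{nM}$ for $t\leq t^*+n$. After slot $t^*+n$, Eq.~(\ref{eq:G}) gives $G(t)\leq(G(t-2)-v)^+$. Thus
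\begin{align*}
\sum_tG(t)\leq2vnM+(n+1)G_0+\frac{G_0^2}{v}=O(vnM),
\end{align*}
as claimed.

It follows that $\sum_{t\in\cF_f}V_i(t)=O(M\Delta_f+vnM)=O(M\Delta_f)$. Summing over $f$ gives $\sum_tV_i(t)=O(P)$. By Eq.~(\ref{eq:g}), there are $O(P/(nM))$ alarms. By Eq.~(\ref{eq:b}), $\sum_f|b_f-b_{f-1}|=O(P/(nM))$. These two bounds cover $\TV(w)$ and the control messages. Finally, Eq.~(\ref{eq:b}) gives
\begin{align*}
\sum_tw(t)=M\sum_fb_f+2M\bigl(g_1(\infty)+g_2(\infty)\bigr)\leq M\sum_f\lambda_f+O(P/n)=2N_1+O(P/n).
\end{align*}

\section{Proof of Lemma~\ref{lem:diff}}\label{app:diff}

Let $q(t)=Q_1(t)-Q_2(t-\delta)$ and $\beta(t)=\beta_1(t)-\beta_2(t-\delta)$. Written in terms of firing counts, Eq.~(\ref{eq:ends}) reads
\begin{align*}
|F_n(t-\delta)-F_1(t)+c_n(t)+\delta w(t)/2|\leq I(t).
\end{align*}
For $t\in\cF_f$, set $\sigma(t)=\sigma_f-c_n(t)-\delta w(t)/2$. By Eq.~(\ref{eq:Q}),
\begin{align*}
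|q(t)+\beta(t)-\sigma(t)|\leq|a_1(t)-a_2(t-\delta)-\sigma_f|+I(t).
\end{align*}
The sums in Theorem~\ref{thm:structure}(c) for $f$ and $f-1$ both include $\cF_{f-1}$. Hence $|\sigma_f-\sigma_{f-1}|=O(\Delta_f+\Delta_{f-1})$. With Lemma~\ref{lem:w}, this gives $\TV(\sigma)=O(P/M+n\TV(w))=O(P/M)$. Summing the previous display and using part (c) again,
\begin{align}
T\cdot\TV(\sigma)+\sum_t|q(t)+\beta(t)-\sigma(t)|=O(P+\cI). \label{eq:track}
\end{align}
Part (c) also forces $\sigma(t)=0$ for all sufficiently negative $t$.

We may assume that $\sigma$ is integer-valued, by rounding with a random offset as in \cite{hsu}. Replace $\sigma(t)$ by $\lfloor\sigma(t)+r\rfloor$, with $r$ uniform on $[0,1)$. This preserves in expectation both the total variation and the distance to any integer, and it keeps zero values at zero. Hence some $r$ preserves Eq.~(\ref{eq:track}).

Let $p(t)=\sigma(t)-\beta(t)$ and $\Phi(t)=T\sigma(t)-\sum_{\tau<t}q(\tau)$. By Eq.~(\ref{eq:beta}), $|\Phi(t)-Tp(t)|\leq T-1$. If the integer $p(t)$ is nonzero, then $\Phi(t)$ has the same sign and $|\Phi(t)|\geq|p(t)|$. In all cases, $|\Phi(t)-p(t)|=|\Phi(t)|-|p(t)|$. Therefore
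\begin{align*}
|\Phi(t+1)|\leq|\Phi(t)|-|p(t)|+|q(t)-p(t)|+T|\sigma(t+1)-\sigma(t)|.
\end{align*}
Since $\Phi$ is initially zero, summing gives $\sum_t|p(t)|\leq\sum_t|q(t)-p(t)|+T\cdot\TV(\sigma)$. The lemma follows from $|q|\leq|p|+|q-p|$ and Eq.~(\ref{eq:track}).

\section{Proof of Lemma~\ref{lem:min}}\label{app:min}

Let $E(t)=\sum_{\tau=t-M+1}^{t}\zeta(\tau)$. By Lemma~\ref{lem:w}, $\sum_tE(t)=nM\,\TV(w)=O(P)$. Define the integer
\begin{align*}
Z(t)=\min_{s\in\{t-M,\,t-M+2,\,\dots,\,t-2\}}\bigl(Q_1(s)+I(s)-\beta_1(t)+\beta_1(s)\bigr).
\end{align*}
We first show that
\begin{align}
\min\{Q_1(t),Q_2(t-\delta)\}\leq V_1(t)+V_2(t-\delta)+I(t)+3E(t)+Z(t)^+. \label{eq:path}
\end{align}

Let $s$ attain the minimum in $Z(t)$. We trace a path of relay-slot pairs backward from $(1,t)$. At a pair $(k,\tau)$ with $\tau>s$, one supply of relay $k$ is exhausted by the firings of slot $\tau$. If that supply is an entry queue, we stop. Otherwise it belongs to the link to a neighbor $j$, and we move to $(j,\tau-1)$. In this case Eq.~(\ref{eq:height}) gives $\phi_k(\tau)\geq\phi_j(\tau-1)-\zeta(\tau)$. We also stop on reaching slot $s$.

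The last pair $(k,\tau)$ satisfies $k+\tau\equiv1+t$ and $\phi_1(t)\geq\phi_k(\tau)-E(t)$. There are three cases. In each we use that the maximum in Eq.~(\ref{eq:V}) includes all slots of the same parity up to $M$ slots back.
\begin{enumerate}
\item \textit{If $k=1$ and $Q_1(\tau)=0$}: Here $\tau\equiv t$, and
\begin{align*}
F_1(t)-F_1(\tau)\geq\frac12\sum_{\tau'=\tau+1}^{t}w(\tau')-E(t).
\end{align*}
By Eq.~(\ref{eq:Q}) and the monotonicity of $\beta_1$, we get $Q_1(t)\leq V_1(t)+E(t)$.
\item \textit{If $\tau=s$}: Here $k$ is odd, so Lemma~\ref{lem:height} gives $\phi_1(t)\geq\phi_1(s)-I(s)-E(t)$. Applying Eq.~(\ref{eq:Q}) at $t$ and $s$ gives $Q_1(t)\leq V_1(t)+Z(t)+E(t)$.
\item \textit{If $k=n$ and $Q_2(\tau)=0$}: Here $\tau\equiv t-\delta$ and $\tau\leq t-\delta$. By Eq.~(\ref{eq:ends}),
\begin{align*}
\phi_n(t-\delta)\geq\phi_1(t)-I(t)-\zeta(t)\geq\phi_n(\tau)-I(t)-2E(t).
\end{align*}
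Also, $|c_n(t-\delta)-c_n(\tau)|\leq E(t)$. Thus Eq.~(\ref{eq:Q}) gives $Q_2(t-\delta)\leq V_2(t-\delta)+I(t)+3E(t)$.
\end{enumerate}
This proves Eq.~(\ref{eq:path}).

It remains to bound $Z$. Fix $t$ with $z=Z(t)\geq1$. Let $Q'$ and $I'$ be the sums of $Q_1$ and $I$ over the slots $t-M,\dots,t-1$. Split the $M/2$ slots in the definition of $Z(t)$ into an earlier and a later half.

Each slot $s$ of the later half has $Q_1(s)\geq z-I(s)$. By Eq.~(\ref{eq:beta}), each slot $s$ of the earlier half then has $\beta_1(t)-\beta_1(s)\geq(Mz/4-I')/T-1$. Since $z\geq1$, such a slot satisfies
\begin{align*}
Q_1(s)+I(s)\geq z+\beta_1(t)-\beta_1(s)\geq\frac{Mz/4-I'}{T}.
\end{align*}
Summing over the $M/4=64T$ slots of the earlier half gives $16Mz\leq Q'+65I'$. Summing over $t$ gives
\begin{align*}
\sum_tZ(t)^+\leq\frac{\cQ+65\,\cI}{16}.
\end{align*}
The lemma now follows from Eq.~(\ref{eq:path}) and Lemma~\ref{lem:w}.

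\end{document}
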